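# A Square-Root Law for Screening the Causes of a Functional Dynamic Target: Pooled Experiments under Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many experimental units are needed to estimate the total causal effect of each of $p$ discrete factors on a curve observed at $q$ time points, when one unit may receive interventions on many factors. The causal graph is acyclic and unknown, and hidden variables and interactions of any order are allowed. We assume bounded mean curves, sub-Gaussian errors and overlap: each factor takes the level under study with probability at least $\gamma$, whatever the values of its observed and hidden parents. For $\gamma\le 1/4$, small error $\varepsilon$ and failure probability $\delta\le 1/(8pq)$, the minimax number of units is of order

$$\min\Big\{p,\ \sqrt{p/\gamma}\,\log^{3/2}(1/\varepsilon)\Big\}\,\frac{\log(1/\delta)}{\varepsilon^{2}}.$$

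For the joint effects of all sets of a fixed size $r$, the minimum is raised to the power $r$. The optimal design is nonadaptive and measures only the target. The lower bound covers adaptive designs that measure every factor. Even without hidden variables, order $\sqrt{p/\log p}$ units are necessary at a fixed accuracy. For binary networks with in-degree at most $k$ and all conditional probabilities in $[\gamma,1-\gamma]$, where $k(1-2\gamma)^2<1$, the number of direct causes essentially replaces $p$ under the square root.

**Keywords:** screening method; functional dynamic target; pooled experiments; hidden variables; distance effect; minimax sample size

## 1. Introduction

Many studies look for the causes of a trajectory, such as a growth curve, among thousands of candidate factors. Zhao, Yang and He [1] call such a trajectory a functional dynamic target. They screen the factors for association with it and then recover its direct and indirect causes by structure learning. Their simulations include settings with 10,000 factors and at most 1000 individuals. We study the question behind this setting: can all causes with an appreciable effect be found from far fewer individuals than factors, when almost nothing is known about the mechanisms? There are three obstacles.

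The first is that association does not establish causation. Local and screening algorithms for observational data [1–3] bridge this gap by assuming faithfulness and the absence of hidden variables. Without such assumptions one needs experiments, and we turn to experiments here. Interventions on one factor at a time remain valid under hidden confounding [4], but they need at least $p$ units.

The second obstacle is that pooling interventions changes the system under study. An intervention may cut the path from an indirect cause to the target, or alter the background on which that cause acts. In general, joint interventions do not identify the effects of single interventions [5]. Existing economical designs therefore restrict the mechanisms or the graph. Group screening [6] and compressed genetic screens [7] rely on sparse, nearly additive effects. Recent work assumes interactions of bounded order [8] or linear models [9]. Causal bandit and network learning methods use a known graph or special classes of graphs [10–12]. Designs with polylogarithmically many experiments [13,14] count experimental conditions, and rely on faithfulness and on accurate independence tests within each condition. To our knowledge, no sublinear bound on the number of units was known under overlap alone.

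The third obstacle is distance. The distance effect described in [1] is the weakening of association along long causal paths. It is a property of particular networks, since others regenerate a signal along arbitrarily long paths. A general method cannot disregard distant factors, either as causes or as disturbances.

The main contributions of this paper are as follows. All of them assume an acyclic model with overlap, bounded mean curves and sub-Gaussian errors (Definition 1).

- We give a nonadaptive design that estimates all $p$ effect curves from $O(\sqrt p\log(pq))$ units at fixed overlap, accuracy and confidence. For the joint effects of all pairs, $O(p\log(pq))$ units suffice (Theorem 1).
- We prove a lower bound for adaptive designs. For $\gamma\le1/4$, small $\varepsilon$ and $\delta\le1/(8pq)$, it matches the upper bound up to constants, including the factor $\log^{3/2}(1/\varepsilon)$ (Theorem 2).
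- We show that the exponent $1/2$ remains optimal without hidden variables, if in-degrees are unrestricted (Theorem 3).
- We show that the distance effect helps the experimenter. In sparse binary networks that are noisy enough to force it, the cost depends on $p$ only logarithmically for a given number of direct causes. At low noise, the square-root bound returns even with one direct cause (Theorem 4).

Several ingredients come from other areas. That about $\sqrt p$ random changes are hard to notice is the square-root law of steganography [15]. Extrapolation in the treatment probability was used for low-order network interference in [16], and Chebyshev-type nodes for extrapolation were studied in [17]. Lemma A1 constructs a superoscillating function in the sense of [18], and the change of measure that uses it is standard for bandits [19]. The recursion behind Theorem 4 adapts those of Evans and Schulman [20] and Polyanskiy and Wu [21] to complex perturbations of all mechanisms.

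## 2. Preliminary

A causal Bayesian network consists of a finite directed acyclic graph (DAG) and, for each vertex $V$, a conditional distribution $\theta_V(\cdot\mid Pa(V))$ given its parents [22]. The joint law is the product of these distributions. The parents of a vertex are its direct causes, and its proper ancestors are its causes. The intervention $do(\mathbf X_S=\mathbf x_S)$ replaces the conditional distribution of each $X_v$, $v\in S$, by the point mass at $x_v$.

We consider networks over factors $\mathbf X=(X_1,\dots,X_p)$, hidden variables $\mathbf H$ and a target $\mathbf Y$. Hidden variables can be neither observed nor set.

A *design* processes units in sequence. For each unit it chooses a *pool* $S\subseteq[p]=\{1,\dots,p\}$ and levels $\mathbf x_S$. It then receives a fresh draw of $(\mathbf X,\mathbf Y)$ under $do(\mathbf X_S=\mathbf x_S)$. A unit with $S=\emptyset$ is observational. The choices may be random and may depend on earlier observations. If they do not depend on observations, the design is *nonadaptive*.

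Logarithms are natural unless marked otherwise. We write $T_j$ for the Chebyshev polynomial with $T_j(\cos\varphi)=\cos j\varphi$.

## 3. The Causal Graphical Model with Overlap

**Definition 1.** *A model with overlap $\gamma>0$ is a causal Bayesian network over $\mathbf X$, $\mathbf H$ and $\mathbf Y=(Y_1,\dots,Y_q)$ that satisfies two conditions.*

1. *Each factor has finitely many levels, one of which is labelled $1$. For every value of its observed and hidden parents, $\theta_{X_v}(1\mid Pa(X_v))\ge\gamma$.*
2. *The target has no children, and $Y_t=\mu_t(Pa(\mathbf Y))+\epsilon_t$. Here $0\le\mu_t\le1$, and $\mathbb E[e^{\lambda\epsilon_t}\mid Pa(\mathbf Y)]\le e^{\lambda^2/2}$ for all real $\lambda$.*

The second condition covers the growth curve models of [1] with Gaussian errors, after rescaling. We assume neither faithfulness nor any bound on degrees, on the number of causes or on the number of hidden variables.

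For $A\subseteq[p]$, define the *effect curve*

$$m_A(t)=\mathbb E[Y_t\mid do(\mathbf X_A=\mathbf 1)].$$

The total effect of setting $X_v$ to $1$ is $m_{\{v\}}-m_\emptyset$, and it vanishes unless $X_v$ is a cause. Other levels with overlap can be treated by repeating the experiment. Sets of size $r\ge2$ describe joint effects, such as those of double gene knockouts.

Fix $1\le r\le p$. A design is *$(\varepsilon,\delta)$-accurate* on a class of models if, in each model of the class, its estimates satisfy

$$\max_{|A|=r}\ \max_{t\le q}\ |\hat m_A(t)-m_A(t)|\le\varepsilon$$

with probability at least $1-\delta$. Let $N_r$ be the least $n$ such that a design with at most $n$ units is $(\varepsilon,\delta)$-accurate on all models with overlap $\gamma$. Put

$$\Lambda=\min\Big\{p,\ \sqrt{p/\gamma}\,\log^{3/2}(1/\varepsilon)\Big\}.$$

**Example 1.** *Let the factors be independent Bernoulli$(\gamma)$ variables, with $\gamma\le1/4$ fixed and $p$ large. Let $Y=X_1\mathbb 1\{\sum_{v\ge2}X_v\le\gamma p\}$. Then $m_{\{1\}}\approx1/2$ and $m_\emptyset\approx\gamma/2$, so $X_1$ is a strong cause. If many more than $\sqrt p$ factors are set to $1$, however, $Y$ is almost always zero. Large pools can thus erase an effect.*

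## 4. Pooled Screening for Causal Discovery

A unit has *dose* $z$ if each factor enters its pool independently with probability $z$, and the pooled factors are set to $1$. Given that the pool contains $A$, the mean of $Y_t$ is

$$g_{A,t}(z)=\sum_{S\subseteq[p]\setminus A}z^{|S|}(1-z)^{p-r-|S|}\,m_{A\cup S}(t).$$

We want $g_{A,t}(0)=m_A(t)$. A larger dose lets each unit serve more sets $A$, but creates more bias. The polynomial $g_{A,t}$ can have degree $p-r$. Overlap nevertheless controls it in the whole complex plane.

**Lemma 1.** *In a model with overlap $\gamma$, $|g_{A,t}(z)|\le\exp\{p|z|^2/(2\gamma)\}$ for all $z\in\mathbb C$.*

We can therefore extrapolate to dose zero from a few positive doses. For $\varepsilon,\delta\in(0,1/2)$, set

$$d=\lceil\log_2(4/\varepsilon)\rceil,\qquad K=\lceil32\varepsilon^{-2}\log(4p^rq/\delta)\rceil.$$

**Algorithm 1** Pooled screening with extrapolation to dose zero

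**Require:** $r$, $\varepsilon$, $\delta$ and a radius $R\in(0,2]$.
**Ensure:** Curves $\hat m_A$ for all sets $A$ of size $r$.

1. For $j=1,\dots,d$, set
$$\varphi_j=\frac{(2j-1)\pi}{4d},\qquad z_j=\frac R2\sin^2\varphi_j,\qquad w_j=\frac{(-1)^{j-1}}d\cot\varphi_j.$$
2. For each $j$, run $\lceil2K/z_j^r\rceil$ units at dose $z_j$ and record their pools and target curves.
3. For each $A$ and $j$, let $\bar{\mathbf Y}_{A,j}$ be the average curve of the first $K$ units at dose $z_j$ whose pools contain $A$. Report failure if there are fewer than $K$.
4. **Return** $\hat m_A=\sum_jw_j\bar{\mathbf Y}_{A,j}$ for each $A$.

Call $R\in(0,2]$ *admissible* for a model if $|g_{A,t}(z)|\le2^d$ for all $|z|\le R$, all $A$ of size $r$ and all $t$.

**Theorem 1.** *Algorithm 1 uses at most $3K(4d^2/R)^r$ units. It is $(\varepsilon,\delta)$-accurate on every model of Definition 1 for which $R$ is admissible. Consequently,*

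$$N_r\le3K\min\big\{p,\ 4d^{3/2}\sqrt{p/\gamma}\big\}^r,$$

*and this bound is achieved by a nonadaptive design that measures only the target.*

For $r=1$, this gives a screening rule. Estimate $m_\emptyset$ from $K$ observational units, and retain $X_v$ when $\max_t|\hat m_{\{v\}}(t)-\hat m_\emptyset(t)|>2\varepsilon$. With probability at least $1-2\delta$, all the estimates are within $\varepsilon$. Then every retained factor is a cause, and every factor whose total effect exceeds $4\varepsilon$ in magnitude at some time is retained, whatever its distance from the target. All proofs are in Appendix A.

## 5. Optimality of Pooled Screening

One might hope to save units by adapting the pools, mixing intervention levels, measuring the factors or using observational data. In the worst case, none of these improves the dependence on $\Lambda$ and $\varepsilon$.

**Theorem 2.** *For each $r\ge1$ there is $c_r>0$ such that the following holds for $p\ge r$, $0<\gamma\le1/4$, $0<\varepsilon\le c_r$ and $0<\delta\le1/8$. There are models $M_0$ and $M_A$, $|A|=r$, with binary factors, hidden variables and overlap $\gamma$ for both levels, such that:*

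1. *All the models have the same observational law of $(\mathbf X,\mathbf Y)$.*
2. *In $M_0$ no factor is a cause, and every effect curve equals $1/2$. In $M_A$ we have $m_A=1/2+3\varepsilon$.*
3. *Any adaptive design that distinguishes $M_0$ from the models $M_A$, with error probability at most $\delta$ in each model, needs at least $c_r\Lambda^r\varepsilon^{-2}\log(1/\delta)$ units.*

An accurate design gives such a test, by checking whether some estimate exceeds $1/2+\varepsilon$. Combining Theorems 1 and 2 yields the square-root law.

**Corollary 1.** *Under the conditions of Theorem 2, if $\delta\le1/(8pq)$, then*

$$N_r\asymp\Lambda^r\,\frac{\log(1/\delta)}{\varepsilon^2},$$

*with constants depending only on $r$.*

Overlap is thus necessary for the saving. When $\gamma\le1/p$, we have $\Lambda=p$, and testing each set separately is optimal.

The models in Theorem 2 use hidden variables, which [1] excludes. Excluding them gives the experimenter more power, because an observed individual can then be reproduced by intervention and altered at will. Even so, the exponent does not improve.

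**Theorem 3.** *Let $r=q=1$, and consider models with binary factors, overlap $1/4$ for both levels, unrestricted in-degrees and no hidden variables. There is $c>0$ such that, for all large $p$, every adaptive design that is $(1/20,1/4)$-accurate on this class needs at least $c\sqrt{p/\log p}$ units, observational units included.*

## 6. The Role of the Distance Effect

Let $\mathcal B(k,\gamma,D)$ be the class of models of Definition 1 with the following properties. All factors and hidden variables are binary, each has at most $k\ge1$ parents, and all their conditional probabilities lie in $[\gamma,1-\gamma]$. The target has at most $D$ parents, observed or hidden.

The inequality $k(1-2\gamma)^2<1$ is the condition of Evans and Schulman [20], under which dependence decays geometrically with distance. It guarantees the distance effect for every choice of mechanisms.

**Theorem 4.**

1. *If $k(1-2\gamma)^2<1$, there is $c=c(k,\gamma)>0$ such that $R=c\sqrt{d/(D+d)}$ is admissible throughout $\mathcal B(k,\gamma,D)$. With this radius, Algorithm 1 is $(\varepsilon,\delta)$-accurate on the class and uses at most*
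$$3K\big(4c^{-1}d^{3/2}\sqrt{D+d}\,\big)^r$$
*units.*
2. *If $k\ge3$ and $\gamma<1/6$, there is $c=c(r,\gamma)>0$ such that the following holds for $\varepsilon\le c$ and $\delta\le1/8$. Every design that is $(\varepsilon,\delta)$-accurate on $\mathcal B(k,\gamma,1)$ needs at least $c\Lambda^r\varepsilon^{-2}\log(1/\delta)$ units, observational units included.*

Under the Evans–Schulman condition, only the direct causes count under the square root, although the effects of all indirect causes are estimated too. For example, take $k=3$ and $D=r=q=1$, with $\varepsilon$ and $\delta$ small and fixed. Then $O(\log p)$ units suffice when $\gamma>0.212$, whereas order $\sqrt p$ units are necessary when $\gamma<1/6$.

## 7. Discussion and Conclusions

In an acyclic system with overlap, all causes with an appreciable total effect can be screened from roughly $\sqrt p$ experimental units. This needs no model for the interactions, no conditional independence tests and no knowledge of the graph. The exponent is optimal, and sufficiently strong decay along causal paths reduces the dependence on $p$ to a logarithm.

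The results have limits. They require interventions on many factors in one unit, and overlap given hidden parents cannot be checked from observational data. The method estimates total effects and does not recover the graph. We have not optimized the constants or run simulations, and the bound improves on separate experiments only when $p$ is a large multiple of $d^3/\gamma$.

Three questions remain open. For fixed $\delta$, our bounds differ by a factor $\log(pq)$. Without hidden variables, we determine the exponent of $p$ but not the dependence on $\varepsilon$ and $\gamma$. Finally, Theorem 4 leaves a range of noise levels between its two regimes.

## Appendix A

### Appendix A.1. The Upper Bound

**Proof of Lemma 1.** Let $\mathbb E_A$ denote expectation under $do(\mathbf X_A=\mathbf 1)$. For $v\notin A$, put

$$\xi_v=\frac{\mathbb 1\{X_v=1\}}{\theta_{X_v}(1\mid Pa(X_v))}-1.$$

The product form of the joint law gives $m_{A\cup S}(t)=\mathbb E_A[\mu_t\prod_{v\in S}(1+\xi_v)]$. Summing over $S$,

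$$g_{A,t}(z)=\mathbb E_A[\mu_tL],\qquad L=\prod_{v\notin A}(1+z\xi_v).\tag{A1}$$

Fix a topological order of all the variables, hidden ones included. Given its predecessors, $\xi_v$ has mean zero and second moment at most $1/\gamma$. The conditional mean of $|1+z\xi_v|^2$ is therefore at most $1+|z|^2/\gamma$. Integrating in reverse order gives $\mathbb E_A|L|^2\le\exp(p|z|^2/\gamma)$. Since $|\mu_t|\le1$, the Cauchy–Schwarz inequality finishes the proof. □

**Proof of Theorem 1.** *Nodes.* The numbers $y_j=\sin^2\varphi_j$ are the zeros of $T_d(1-2y)$, so $T_d(1-2y)=\prod_j(1-y/y_j)$. Comparing linear and leading coefficients gives

$$\sum_jy_j^{-1}=2d^2,\qquad\prod_jy_j=2^{1-2d}.$$

Hence $\sum_jw_j^2\le2$, and the number of units is at most

$$3K\sum_jz_j^{-r}\le3K\Big(\sum_jz_j^{-1}\Big)^r=3K(4d^2/R)^r.$$

*Bias.* Let $W(z)=\prod_j(1-z/z_j)$ and $g=g_{A,t}$. Differentiating $W(\frac R2\sin^2\varphi)=\cos2d\varphi$ at $\varphi_j$ shows that $w_j=-1/(z_jW'(z_j))$. By the residue theorem,

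$$g(0)-\sum_jw_jg(z_j)=\frac1{2\pi i}\oint_{|z|=R}\frac{g(z)}{zW(z)}\,dz.$$

On this circle $|z-z_j|\ge R/2$, so $|W(z)|\ge\prod_jy_j^{-1}=2^{2d-1}$. For admissible $R$, the bias is thus at most $2^{1-d}\le\varepsilon/2$.

*Sampling error.* Fix $A$. The number of units at dose $z_j$ whose pools contain $A$ is binomial with mean at least $2K$. It is below $K$ with probability at most $e^{-K/4}$.

Condition on which pools contain $A$, and suppose there are enough at each dose. The selected units are independent, and at dose $z_j$ their values $Y_t$ have mean $g_{A,t}(z_j)$. By Hoeffding's lemma and Definition 1, each value is sub-Gaussian with variance proxy $1/4+1\le2$. So $\hat m_A(t)$ has variance proxy at most $4/K$, and it deviates from its mean by more than $\varepsilon/2$ with probability at most $2e^{-K\varepsilon^2/32}$. The total failure probability is at most

$$p^r\big(de^{-K/4}+2qe^{-K\varepsilon^2/32}\big)\le\delta.$$

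*Choice of design.* If $4d^{3/2}\sqrt{p/\gamma}<p$, take $R=\sqrt{d\gamma/p}\le1$. This is admissible by Lemma 1, since $e^{d/2}\le2^d$. Otherwise, run $K$ units with pool $A$ for each set $A$ and average their curves. This uses at most $Kp^r$ units and is accurate by the same tail bound. □

### Appendix A.2. The Sharp Lower Bound

We need a function that has only low frequencies but drops very quickly to the right of zero. If $f(x)=\int e^{i\omega x}\,d\nu(\omega)$ for a finite complex measure $\nu$, let $\|f\|$ be the total variation of $\nu$, and call the support of $\nu$ the *spectrum* of $f$. This norm is submultiplicative, and the spectrum of a product lies in the sum of the spectra.

**Lemma A1.** *For every integer $b\ge1$ and every $\Omega>0$, there is a real function $\Psi$ with spectrum in $[-\Omega,\Omega]$ such that $\Psi(0)=1$, $\|\Psi\|\le6^b$ and*

$$|\Psi(s)|\le1,\qquad s\Psi(s)^2\le\frac3{b\Omega}\qquad\text{for all }s\ge0.$$

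**Proof.** The function $\operatorname{sinc}x=(\sin x)/x$ and its translates have norm $1$ and spectrum $[-1,1]$. Put $y(x)=2/\pi-\operatorname{sinc}(x+\pi/2)$, so that $y(0)=0$.

On $[\pi/2,\pi]$ we have $\sin x-x\cos x\ge1$, so the derivative of $\operatorname{sinc}$ is at most $-1/\pi^2$. Beyond $\pi$ we have $|\operatorname{sinc}|\le1/\pi$. Hence

$$\pi^{-2}\min\{x,1\}\le y(x)\le1\qquad(x\ge0).$$

Define

$$P(y)=\frac1{2b+1}\Big(1+2\sum_{j=1}^bT_j(1-2y)\Big),\qquad\text{so that}\qquad P(\sin^2\varphi)=\frac{\sin((2b+1)\varphi)}{(2b+1)\sin\varphi}.$$

Then $P(0)=1$, and $|P(y)|\le\min\{1,((2b+1)\sqrt y)^{-1}\}$ on $(0,1]$. The function $\Psi_0(x)=P(y(x))\operatorname{sinc}x$ therefore satisfies $\Psi_0(0)=1$. For $x\ge0$ it also satisfies $|\Psi_0(x)|\le1$ and $x\Psi_0(x)^2\le\pi^2/(2b+1)^2$.

Its spectrum lies in $[-b-1,b+1]$. Since $\|1-2y\|\le5/2$, the recurrence $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$ gives $\|T_j(1-2y)\|\le6^j$. Thus $\|\Psi_0\|\le6^b$. Take $\Psi(s)=\Psi_0(\Omega s/(b+1))$ and use $(2b+1)^2\ge4b(b+1)$. □

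**Proof of Theorem 2.** The target will be a single binary variable $Y$, repeated at all time points.

*The factors.* Let $H_1,\dots,H_p$ be independent hidden fair bits. Let $X_v$ be $H_v$ flipped independently with probability $\gamma$, and write $e_v=X_v\oplus H_v$. Under any intervention with pool $S$, the factors outside $S$ are independent fair bits. Given $\mathbf X$, the $e_v$ are independent. They are Bernoulli$(1/2)$ for $v\in S$ and Bernoulli$(\gamma)$ otherwise. Put

$$u_v=\frac{e_v-\gamma}{1/2-\gamma}.$$

Then $\mathbb E[u_v\mid\mathbf X]=\mathbb 1\{v\in S\}$, and $u_v\in[-4\gamma,0]\cup[2,3]$.

*A bounded function that responds to the pool size.* Put

$$\ell=\log(1/\varepsilon),\quad b=\Big\lfloor\frac\ell{4r}\Big\rfloor,\quad\Omega=\min\Big\{\frac13,\sqrt{\frac\ell{56\gamma p}}\Big\},\quad\rho=1-2\Omega^2.$$

For small $\varepsilon$ we have $b\ge\max\{1,\ell/(8r)\}$. Apply Lemma A1 with $b$ and $\Omega/r$. Then $\Psi(s)^r=\int e^{i\omega s}d\nu(\omega)$, where $\nu$ is supported in $[-\Omega,\Omega]$ and has total variation at most $6^{br}$. Define

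$$G_A=\operatorname{Re}\int\prod_{v\notin A}\big(1+(\rho e^{i\omega}-1)u_v\big)\,d\nu(\omega).$$

If $s=|S\setminus A|$, conditional independence gives

$$\mathbb E[G_A\mid\mathbf X]=\rho^s\Psi(s)^r.\tag{A2}$$

To bound $G_A$, let $\zeta=\rho e^{i\omega}$ with $|\omega|\le\Omega$. For real $u$,

$$|1+(\zeta-1)u|^2=1-u(1-\rho^2)+u(u-1)|1-\zeta|^2.$$

Here $1-\rho^2=4\Omega^2-4\Omega^4$ and $|1-\zeta|^2\le\Omega^2+4\Omega^4$. As $\Omega\le1/3$, the right side is at most $1$ for $u\in[2,3]$, and at most $1+28\gamma\Omega^2$ for $u\in[-4\gamma,0]$. Therefore

$$|G_A|\le6^{br}e^{14\gamma p\Omega^2}\le e^{0.45\ell}e^{0.25\ell}=\varepsilon^{-0.7}.$$

*The models.* In $M_0$, let $Y$ be an independent fair bit. In $M_A$, let

$$\Pr(Y=1\mid\mathbf X,\mathbf H)=\frac12+3\varepsilon\,G_A\prod_{v\in A}(2X_v-1)u_v.\tag{A3}$$

The second term has magnitude at most $3^{r+1}\varepsilon^{0.3}$, which is at most $1/2$ for small $\varepsilon$. So (A3) is a probability.

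By (A2), a unit with pool $S$ has $\Pr(Y=1\mid\mathbf X)=1/2+\beta$. Here $\beta=0$ if $A\not\subseteq S$, and otherwise

$$\beta=3\varepsilon\rho^s\Psi(s)^r\prod_{v\in A}(2x_v-1),\qquad s=|S|-r.$$

Taking $S=\emptyset$ and $S=A$ proves Statements 1 and 2.

*Information in one unit.* The law of $\mathbf X$ is the same in all the models. The Kullback–Leibler divergence from $M_0$ to $M_A$ for one unit is thus $-\frac12\log(1-4\beta^2)\le4\beta^2$. The fraction of sets $A$ contained in $S$ is at most $(|S|/p)^r$. Averaged over $A$, the divergence is zero if $|S|<r$, and otherwise at most

$$36\varepsilon^2\Big(\frac{(s+r)\Psi(s)^2}p\Big)^r\le36\varepsilon^2\Big(\frac{r+3r/(b\Omega)}p\Big)^r\le\frac{C_r\varepsilon^2}{\Lambda^r}.$$

The last step uses $1/(b\Omega)\le3+8r\sqrt{56\gamma p}\,\ell^{-3/2}$, and $C_r$ depends only on $r$.

*Adaptive designs.* By the chain rule, the divergence $\mathrm{KL}_A$ between the laws of the whole experiment is the expectation under $M_0$ of the sum of the divergences of its units. The bound above holds for every pool. So, with at most $n$ units, some $A$ has $\mathrm{KL}_A\le nC_r\varepsilon^2/\Lambda^r$.

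The Bretagnolle–Huber inequality [19] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}_A}$. Hence $\mathrm{KL}_A\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$, which proves Statement 3. □

### Appendix A.3. The Lower Bound without Hidden Variables

**Proof of Theorem 3.** We draw a model at random and replace the hidden variables by random tables.

*The models.* Arrange the factors in $J=\lfloor p/2\rfloor$ pairs, making any remaining factor an isolated fair bit. In pair $i$, an independent fair choice $\sigma_i$ names one member the *key* $Z_i$ and the other $W_i$. For every $\mathbf z\in\{0,1\}^J$, independently draw a uniform vector $h(\mathbf z)\in\{0,1\}^J$ and a Bernoulli$(1/4)$ bit $e_0(\mathbf z)$. The choices $\sigma$ and the tables are unknown parameters, fixed across units.

The keys are independent fair bits, and $W_i$ is $h_i(\mathbf Z)$ flipped independently with probability $1/4$. Write $e_i=W_i\oplus h_i(\mathbf Z)$ for $i\ge1$, and $e_0=e_0(\mathbf Z)$. For $v\in\{0,\dots,J\}$, let model $M'_v$ have the target

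$$Y=e_v\,\mathbb 1\Big\{\sum_{0\le i\le J,\ i\ne v}e_i\le J/4\Big\}.$$

These models belong to the stated class.

Fix $v\ge1$ and let $J\to\infty$. The indicator has probability tending to $1/2$, and each effect is an average over at least $2^{J-1}$ independent table entries. So, in probability, both members of pair $v$ have effect curve $1/8+o(1)$ in $M'_0$, while $W_v$ has effect curve $1/4+o(1)$ in $M'_v$. An accurate design distinguishes these cases by comparing its two estimates with $3/16$.

Call the sequence of interventions and observations the *transcript*. Averaged over the parameters, its laws under $M'_0$ and $M'_v$ must then have total variation distance at least $1/2-o(1)$, uniformly in $v$. We contradict this for a design with $n\le c\sqrt{J/\log J}$ units. By conditioning on its random choices, we may assume that the design is deterministic.

Call a factor *free* in a unit if it is outside the pool. Let $a_j\le j$ be the first unit with the same key vector as unit $j$. Unit $j$ is *new* if $a_j=j$, and is a *repeat* otherwise. For a repeat, let $F_j$ consist of the factors that are free in unit $j$ or whose values differ from those in unit $a_j$. A pair is *exposed* once it meets some $F_j$. Steps 1 and 2 concern $M'_0$.

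*Step 1: few pairs are exposed.* Put $\kappa=\lceil3\log_2J\rceil$. A unit with at least $\kappa$ free keys is a repeat with conditional probability at most $n2^{-\kappa}$. Every key in $F_j$ is free. So, with probability $1-o(1)$, each $F_j$ contains fewer than $\kappa$ keys.

Generate the experiment from independent uniform vectors $h^{(1)},\dots,h^{(n)}$, using $h^{(a_j)}$ as the table row in unit $j$. For each fixed possible sequence $\alpha=(a_j,Y_j)_{j\le n}$, define an auxiliary run with the same $\sigma$, rows, key bits and flips. This run takes its row indices and target values from $\alpha$, and defines repeats and the sets $F_j$ from $\alpha$. The true run coincides with one of these at most $(2n)^n$ runs.

In an auxiliary run, the probability of a partial transcript given $\sigma$ factorizes over the pairs. An unexposed pair has had free members only in new units, where their values are independent fair bits for either value of $\sigma_i$. Hence, given the past and the $\sigma_i$ of the exposed pairs, the $\sigma_i$ of the unexposed pairs are independent and uniform.

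The set $F_j$ is determined by $\alpha$ and the past. Thus each pair that it newly exposes has its key in $F_j$ with conditional probability at least $1/2$, independently of the other such pairs. Call this event a *hit*. The process

$$(4/3)^{\text{number of exposed pairs}}\ 2^{-\text{number of hits}}$$

is a supermartingale starting at $1$. The probability of at least $B_1$ exposed pairs and at most $n\kappa$ hits is therefore at most $2^{n\kappa}(3/4)^{B_1}$.

Take $B_1=\lceil Cn\log J\rceil$ for a large absolute constant $C$, and sum over $\alpha$. With probability $1-o(1)$, the true run exposes at most $B_1$ pairs.

*Step 2: large pools give a zero target.* Put $B_2=4(B_1+1+\sqrt{J\log J})$. A new unit is *heavy* if more than $B_2$ of the $W_i$ are in its pool, and *light* otherwise.

In a new unit, $e_1,\dots,e_J$ are conditionally independent, with mean $1/2$ for pooled $W_i$ and mean $1/4$ for free $W_i$. By Hoeffding's inequality, with probability at least $1-nJ^{-2}$, every heavy unit has $\sum_{i\ge1}e_i>J/4+B_1+1$. A repeat changes $e_i$ only on exposed pairs. So, with probability $1-o(1)$,

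$$\sum_{i\ge1}e_i>J/4+1\quad\text{in every heavy unit and in each of its repeats.}\tag{A4}$$

Call pair $v$ *touched* if it is exposed or if $W_v$ is pooled in a light unit. With probability $1-o(1)$, the number of touched pairs is at most

$$B_1+nB_2=O\big(n^2\log J+n\sqrt{J\log J}\big),$$

which is at most $J/10$ if $c$ is small enough.

*Step 3: coupling.* Run $M'_0$ and $M'_v$ together, drawing table entries when they are first needed. In a new unit with $W_v$ free, the variables $W_v,e_v,e_0$ are independent of each other, of the past and of the other fresh variables. The last two have the same law. Give $M'_v$ the same $W_v$ as $M'_0$, but exchange $e_v$ and $e_0$. This defines its table entries with the correct law. Share all other randomness until the transcripts differ.

Suppose that (A4) holds and pair $v$ is never touched in the run of $M'_0$. We check by induction that the transcripts agree. The factor values agree because $W_v$ is never free in a repeat. For the target in unit $j$, there are two cases.

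- If $W_v$ was free in unit $a_j$, it has the same value in unit $j$. Then $e_v$ and $e_0$ are still exchanged, and the two formulas for $Y$ agree.
- If $W_v$ was pooled in unit $a_j$, that unit was heavy. Both targets are zero by (A4).

The total variation distance, averaged over $v\in[J]$, is therefore at most $1/10+o(1)$. This is the required contradiction. □

### Appendix A.4. The Distance Effect

**Proof of Theorem 4, Statement 1.** Work under $do(\mathbf X_A=\mathbf 1)$, and delete the constant variables $\mathbf X_A$ from the graph. With $L$ as in (A1), define for a set $B$ of factors and hidden variables

$$L_B=\mathbb E_A[L\mid B],\qquad F(B)=\mathbb E_A|L_B|^2.$$

Then $F(\emptyset)=1$, $F$ increases with $B$, and $|g_{A,t}(z)|^2\le F(Pa(\mathbf Y))$.

Let $V$ be the last member of $B$ in a fixed topological order. Put

$$B'=B\setminus\{V\},\quad B''=B'\cup Pa(V),\quad\theta=\theta_V(1\mid Pa(V)),\quad\bar\theta=\mathbb E_A[\theta\mid B'].$$

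Since $V$ is binary, $L_B-L_{B'}$ is a $B'$-measurable multiple of $V-\bar\theta$. Thus

$$F(B)-F(B')=\mathbb E_A\frac{|U|^2}{\bar\theta(1-\bar\theta)},\qquad U=\mathbb E_A[L(V-\bar\theta)\mid B'].$$

Suppose that $V$ is a factor. All of $B''$ precedes $V$, and each term $1+z\xi_v$ of $L$ has conditional mean one given its predecessors. Hence $\mathbb E_A[LV\mid B'']=L_{B''}((1-z)\theta+z)$, and

$$U=(1-z)\,\mathbb E_A[(L_{B''}-L_{B'})(\theta-\bar\theta)\mid B']+z(1-\bar\theta)L_{B'}.$$

For hidden $V$, the same identity holds with the coefficients $1-z$ and $z$ replaced by $1$ and $0$.

Put $\eta=(1-2\gamma)^2$. As $\theta\in[\gamma,1-\gamma]$,

$$\operatorname{Var}(\theta\mid B')\le\bar\theta(1-\bar\theta)-\gamma(1-\gamma)\le\eta\,\bar\theta(1-\bar\theta).$$

In both cases, the Cauchy–Schwarz and triangle inequalities give

$$\sqrt{F(B)-F(B')}\le(1+|z|)\sqrt{\eta\,(F(B'')-F(B'))}+|z|\sqrt{F(B')/\gamma}.$$

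Choose $\tau\in(0,1]$ such that $\eta'=(1+\tau)^3\eta$ satisfies $k\eta'<1$. For $|z|\le\tau$, square this bound and use $(x+y)^2\le(1+\tau)x^2+(2/\tau)y^2$. We obtain

$$F(B)\le(1-\eta'+a)F(B')+\eta'F(B''),\qquad a=\frac{2|z|^2}{\tau\gamma}.\tag{A5}$$

Let $\Delta=(1-k\eta')/2$ and $x=a/\Delta$. If $|z|$ is below a constant $c_0(k,\gamma)\le\tau$, then $\eta'((1+x)^k-1)\le(1-\Delta)x$. Consequently,

$$1-\eta'+a+\eta'(1+x)^k\le1+x.$$

All members of $B'$ and $B''$ precede $V$, and $|B''|\le|B|-1+k$. Induction on the position of the last member, using (A5), gives $F(B)\le(1+x)^{|B|}$. Therefore

$$|g_{A,t}(z)|\le\exp\{D|z|^2/(\tau\gamma\Delta)\}\qquad(|z|\le c_0).$$

So $R=c\sqrt{d/(D+d)}$ is admissible for a small enough $c(k,\gamma)$, and Theorem 1 applies. □

**Proof of Theorem 4, Statement 2.** We use the theorem of Hajek and Weller [23]. For $\gamma<1/6$, every Boolean function is computed, with error probability below $1/2$ on every input, by a formula of three-input gates whose outputs are flipped independently with probability $\gamma$. The formula may read its inputs repeatedly.

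Say that a bit has *advantage* $x$ if it is correct with probability $(1+x)/2$. A noisy majority of three independent such bits has advantage $(1-2\gamma)(3x-x^3)/2$. This map is increasing and strictly concave on $[0,1]$, has slope above $1$ at zero, and is below $1$ at $x=1$. Its iterates from any $x\in(0,1]$ thus converge to a fixed point $x_*=x_*(\gamma)>0$.

Take the models $M_A$ of Theorem 2 with $\varepsilon'=\varepsilon/x_*$ in place of $\varepsilon$. Approximate the rule (A3) by a Boolean function of $\mathbf X$, $\mathbf H$ and finitely many hidden fair bits. Compute this function by independent copies of a noisy formula, and combine the copies by a tree of noisy majority gates. Treat all gates as hidden variables, and let $Y$ copy the last one. The resulting model lies in $\mathcal B(k,\gamma,1)$, as does $M_0$.

As the precision and then the depth of the tree increase, $\Pr(Y=1\mid\mathbf X,\mathbf H)$ converges to (A3) with its second term multiplied by $x_*$. In particular, $m_A\to1/2+3\varepsilon$. For an accurate design, the test $\hat m_A>1/2+\varepsilon$ eventually has error probability at most $\delta$ in these models and in $M_0$. The number of units is finite, so the same holds in the limit model.

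Multiplying the signal by $x_*\le1$ preserves the divergence bound in the proof of Theorem 2. That proof therefore gives its lower bound with $\varepsilon'$ in place of $\varepsilon$. Since $\log(1/\varepsilon')\ge\frac12\log(1/\varepsilon)$ for small $\varepsilon$, the statement follows. □
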